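# A Short Consistency Proof for Learning a Linear Structural Equation Model via $\ell_1$-Regularized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main result of Park, Moon, Park and Jeon (2021). Their lasso-based algorithm recovers a linear structural equation model (SEM) from $n=\Omega(d^2\log p)$ samples under sub-Gaussian errors, and from $n=\Omega(d^2p^{2/m})$ samples under bounded $(4m)$-th moments. Here $p$ counts the nodes and $d$ is the maximum degree of the moralized graph. The proof writes each population residual in the orthogonal basis of structural errors, where it has at most $d+1$ terms. Sample inner products of $2p^2$ fixed pairs then control every regression, along every ordering, without any perturbation bound for inverse matrices. A few more lines improve the rates to $d^2+d\log p$ and $d^2p^{1/m}$. We also show that the intermediate sign-recovery theorem of the original paper is false as printed, and prove a corrected version.

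**Keywords:** directed acyclic graph, lasso, linear structural equation model, sample complexity, structure learning

## 1. Introduction

The directed acyclic graph (DAG) of a linear SEM is identifiable when the error variances are equal (Peters and Bühlmann, 2014) or suitably constrained (Ghoshal and Honorio, 2018). Under such conditions, the variable that is hardest to predict from the others has no children. Hence, the graph can be learned by repeatedly finding and deleting that variable.

Park et al. (2021), abbreviated PMPJ, implement this idea with the lasso. Their final result, Corollary 9, gives the sample complexities $d^2\log p$ and $d^2p^{2/m}$. Its proof uses nine lemmas and two propositions. It expresses the lasso dual variables and the residual variances through inverse covariance matrices, and then tracks sampling error through the inversions.

This paper proves the same result, for the same algorithm, by changing coordinates. Every relevant population residual is a combination of the error at one node and the errors at its children. Since the errors are orthogonal, the variance of the residual bounds its coefficients. All probabilistic estimates therefore follow from bilinearity and a union bound. What remains is one inequality for the lasso and Pythagoras' theorem for the refit. The only external results used are Bernstein's inequality and the Marcinkiewicz–Zygmund inequality.

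Section 2 fixes the model and reviews earlier work. Section 3 presents the algorithm and its guarantees, and compares the proofs. Section 4 concludes. Appendices A–D contain the proof. Appendices E and F, on which it does not depend, give the sharper rates and the counterexamples. Statements 2–9 are numbered like their counterparts in PMPJ.

## 2. Preliminaries

### 2.1 Problem Set-up and Notations

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$, $p\ge2$. We write $\mathrm{Pa}(j)$, $\mathrm{Ch}(j)$ and $\mathrm{An}(j)$ for the parents, children and ancestors of $j$. Its neighborhood $\mathrm{Ne}(j)$ in the moralized graph consists of its parents, its children and their other parents. Let $d=\max\{1,\max_j|\mathrm{Ne}(j)|\}$. An *ordering* of $G$ lists the nodes with parents before children.

**Definition 1** *A set $U\subset V$ is ancestral if it contains the parents of all its elements. A sink of $U$ is an element with no child in $U$. A pair $(j,U)$ is admissible if $U$ is ancestral, $|U|\ge2$ and $j\in U$.*

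The ancestral sets are exactly the initial segments of orderings. Deleting a sink from an ancestral set leaves an ancestral set.

Given $n$ i.i.d. samples, put $\langle Y,Z\rangle_n=\frac1n\sum_iY^{(i)}Z^{(i)}$, $\|Y\|_n^2=\langle Y,Y\rangle_n$ and $\widehat\Sigma_{k\ell}=\langle X_k,X_\ell\rangle_n$. Empty vectors have norm zero, and conditions on empty matrices are void.

### 2.2 Linear Structural Equation Models

The model is

$$X_j=\sum_{k\in\mathrm{Pa}(j)}\beta_{jk}X_k+\epsilon_j,\qquad j\in V,\tag{1}$$

where $\beta_{jk}\ne0$ exactly when $k\in\mathrm{Pa}(j)$. The errors are independent and centered, with variances $\sigma_j^2>0$. Let $\Sigma$ be the covariance matrix of $X$, let $M=\max_j\Sigma_{jj}$, and let $e_j=\epsilon_j/\sigma_j$. We consider two classes of errors.

- *Sub-Gaussian:* $\mathbb E\exp(te_j)\le\exp(s^2t^2/2)$ for all $j$ and all real $t$.
- *$(4m)$-th bounded-moment:* $\mathbb Ee_j^{4m}\le K$ for all $j$, where $m$ is a positive integer.

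The positive constants $C,C_1,C_2$ depend only on $s$, or only on $(m,K)$. The value of $C$ may change between occurrences.

### 2.3 Existing Algorithms

Ghoshal and Honorio (2018) remove sinks using an estimated inverse covariance matrix, with sample complexities $d^4\log p$ and $d^4p^{2/m}$. Hwang et al. (2023) reach the rates of PMPJ with a Bayesian estimator of that matrix, under different assumptions.

Forward methods instead start from the sources. They include the subset searches of Chen et al. (2019) and Gao et al. (2022), and the polynomial-time method of Shin et al. (2026) for Gaussian models. All these works analyze other algorithms. For the algorithm below, the only earlier proof we know is that of PMPJ.

## 3. Algorithm

**Algorithm 1 (PMPJ).** Fix $\lambda>0$ and set $U=V$. While $|U|\ge2$, do the following.

1. For each $j\in U$, with $S=U\setminus\{j\}$, compute
$$\widehat\theta\in\arg\min_\theta\ \tfrac12\|X_j-\theta^\top X_S\|_n^2+\lambda\|\theta\|_1,\tag{2}$$
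its support $\widehat T$, and the refitted variance $\widehat v(j,U)=\min_a\|X_j-a^\top X_{\widehat T}\|_n^2$.
2. Choose $j$ maximizing $\widehat v(j,U)$. Set $\widehat\pi_{|U|}=j$, take its support $\widehat T$ as its parent set, and delete $j$ from $U$.

The remaining node is $\widehat\pi_1$ and receives no parents. The resulting graph is $\widehat G$. Ties may be broken arbitrarily.

### 3.1 Theoretical Guarantees

For an admissible pair $(j,U)$, let $S=U\setminus\{j\}$ and write the population regression as

$$X_j=\theta^{*\top}X_S+\delta,\qquad \mathbb E(\delta X_k)=0\quad(k\in S).$$

Let $T$ be the support of $\theta^*$, let $N=S\setminus T$, and let $v=v(j,U)=\mathbb E\delta^2\le M$. We usually suppress the dependence on $(j,U)$. The proof rests on the following formula, established in Appendix C.

**Proposition 2** *For every admissible pair,*

$$\delta=v\Big(\frac{\epsilon_j}{\sigma_j^2}-\sum_{c\in\mathrm{Ch}(j)\cap U}\beta_{cj}\frac{\epsilon_c}{\sigma_c^2}\Big).\tag{3}$$

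*Consequently $T\subset\mathrm{Ne}(j)$. If $j$ is a sink of $U$, then $T=\mathrm{Pa}(j)$ and $v=\sigma_j^2$.*

#### 3.1.1 Assumptions

The assumptions of PMPJ involve constants $\gamma\in(0,1]$ and $\lambda_{\min},\tau_{\min},\theta_{\min}>0$. In our notation they read as follows, for all admissible pairs.

**Assumption 3 (Incoherence)** *$\|\widehat\Sigma_{TT}^{-1}\widehat\Sigma_{Tk}\|_1\le1-\gamma$ for all $k\in N$.*

**Assumption 4 (Dependency)** *All eigenvalues of $\widehat\Sigma_{\mathrm{Ne}(j)\mathrm{Ne}(j)}$ are at least $\lambda_{\min}$.*

**Assumption 5 (Variance Gap)** *If $j$ is a sink of $U$ and $\ell\in\mathrm{An}(j)$, then $\sigma_j^2-v(\ell,U)>\tau_{\min}$.*

**Assumption 6 (Minimum Signal)** *$|\theta_k^*|>\theta_{\min}$ for all $k\in T$.*

Three points of interpretation need to be explicit.

- Assumptions 3 and 4 concern the sample, so they define an event $\mathcal A$. We bound the probability that $\mathcal A$ holds and the algorithm fails. If they hold almost surely, this is the failure probability itself.
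- PMPJ state Assumption 5 with conditional variances, which their proofs evaluate as Schur complements. These are the linear residual variances $v$ used here. Shah et al. (2026) also distinguish the two notions.
- The ordering proof of PMPJ takes the ordering to be unique. In that case the admissible pairs are exactly their regressions. We also allow several orderings, and then the assumptions apply to each.

Appendix F shows that the result fails without either of the last two conventions.

#### 3.1.2 Main Result

Both error classes are handled through one nonincreasing function, with constants supplied by Lemma 12:

$$\psi(\eta)=\begin{cases}2\exp(-C_1n\min\{\eta^2,1\})&\text{for sub-Gaussian errors},\\ C_2(n\eta^2)^{-m}&\text{for bounded-moment errors}.\end{cases}$$

Since $T\subset\mathrm{Ne}(j)$, on $\mathcal A$ the spectral norm of $\widehat\Sigma_{TT}^{-1}$ is at most $1/\lambda_{\min}$. Its absolute row sums are therefore at most $\sqrt d/\lambda_{\min}$. Let $\kappa$ be this number, or any smaller positive constant that bounds these row sums on $\mathcal A$ for all admissible pairs.

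**Theorem 7 (Sign Recovery)** *Suppose that Assumption 6 holds and $0<\lambda<\theta_{\min}/\kappa$. Let $\mathcal S$ be the event that, for every admissible pair, every solution of (2) has the same sign vector as $\theta^\ast$. Then*

$$\Pr(\mathcal A\cap\mathcal S^c)\le2p^2\,\psi\Big(\frac{\gamma\lambda}{4M\sqrt d}\Big)+2p^2\,\psi\Big(\frac{\lambda_{\min}(\theta_{\min}-\kappa\lambda)}{2Md}\Big).$$

*For a single admissible pair, $2p^2$ may be replaced by $p$.*

Appendix A gives the proof. Theorem 7 of PMPJ concerns a single pair, has $1/\lambda_{\min}$ in place of $\kappa$, and has no factor $p$. Appendix F refutes both features. Whenever $\kappa=1/\lambda_{\min}$ is a valid row-sum bound, we obtain their whole range of $\lambda$ and their two exponents, with $d$ instead of $d^2$ in the first.

**Theorem 8 (Ordering Recovery)** *Suppose that Assumption 5 holds. Let $\mathcal R$ be the event that $\widehat T=T$ at every admissible pair visited by Algorithm 1. Then*

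$$\Pr\big(\mathcal A\cap\mathcal R\cap\{\widehat\pi\text{ is not an ordering of }G,\text{ or }\widehat G\ne G\}\big)\le2p^2\,\psi\Big(\frac{\min\{\tau_{\min}/3,\lambda_{\min}\}}{2Md}\Big).$$

Appendix B gives the proof. The main result follows by adding the two bounds.

**Corollary 9 (Consistency)** *Suppose that Assumptions 5 and 6 hold, and set*

$$\lambda=\frac{\theta_{\min}\lambda_{\min}}{2\sqrt d},\qquad \rho=\frac{\min\{\gamma\theta_{\min}\lambda_{\min},\ \tau_{\min},\ \lambda_{\min},\ M\}}{8M}.$$

*Then $\Pr(\mathcal A\cap\{\widehat G\ne G\})\le6p^2\psi(\rho/d)$. In particular, this probability is at most $\alpha\in(0,1)$*

- *for a sub-Gaussian linear SEM, if $n\ge C\rho^{-2}d^2\log(p/\alpha)$;*
- *for a $(4m)$-th bounded-moment linear SEM, if $n\ge C\rho^{-2}d^2(p^2/\alpha)^{1/m}$.*

**Proof** Here $\kappa\lambda\le\theta_{\min}/2$, so all three arguments of $\psi$ in Theorems 7 and 8 are at least $\rho/d$. Since $\mathcal S\subset\mathcal R$, the sum of those bounds proves the claim. ∎

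The same argument gives somewhat more, as shown in Appendix E.

**Proposition 10** *The two sample sizes in Corollary 9 can be replaced by $C\rho^{-2}d\,(d+\log(p/\alpha))$ and $C\rho^{-2}d^2(p/\alpha)^{1/m}$, respectively.*

### 3.2 Comparisons to Other Works

PMPJ bound the lasso dual variables through partial correlations, and the refitted variances through reciprocals of precision-matrix entries. Both steps rely on their Lemmas 15–17, adapted from Harris and Drton (2013). Their coefficient bound perturbs a matrix inverse once more. Here a single consequence of (3), Lemma 11, serves all three purposes. The primal-dual witness and its uniqueness lemma are also unnecessary, because we work with an arbitrary minimizer.

Another way to shorten their proof would be to combine an entrywise bound on $\widehat\Sigma-\Sigma$ with the lasso analysis of Wainwright (2009). That route expands $\delta$ in the observed variables, and so needs a further eigenvalue argument to bound $\|\theta^*\|_1$. In the basis $(e_c)$, the squared coefficients of $\delta$ simply sum to $v$.

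The individual ingredients have clear precedents.

- Formula (3) restates one row of the familiar factorization of the precision matrix of a linear SEM, used by Loh and Bühlmann (2014), Ghoshal and Honorio (2018), and PMPJ.
- Inequality (6) is a noisy form of the direct argument of van de Geer and Bühlmann (2009, Lemma 6.2). See also Bühlmann and van de Geer (2011, Chapter 7).
- Running an induction on one concentration event is standard in this literature (Ghoshal and Honorio, 2018; Chen et al., 2019).
- Counting distinct regressions instead of orderings, as in Appendix E, is an idea used by Aragam et al. (2015).

The contribution here is to use (3) for the sampling error as well as for the population structure.

## 4. Discussion and Future Works

Consistency of Algorithm 1 needs only two estimates for each population residual: its sample variance is nearly correct, and it is nearly orthogonal to the predictors in the sample. Both follow directly in the basis of errors. Incoherence is used once, to exclude false positives. A natural next step is to apply Lemma 11 to a thresholded lasso, for which that assumption may be avoidable. We do not claim that the rates in Proposition 10 are optimal.

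## Appendix A. Proof for Theorem 7

Both theorems use the following lemma, proved in Appendix D. For an admissible pair, let $W=(\langle X_k,\delta\rangle_n)_{k\in S}$.

**Lemma 11** *For $w>0$, let $\mathcal E(w)$ be the event that every admissible pair satisfies*

$$\|W\|_\infty\le w\qquad\text{and}\qquad\big|\|\delta\|_n^2-v\big|\le w\sqrt d.\tag{4}$$

*Then $\Pr(\mathcal E(w)^c)\le2p^2\,\psi\big(w/(2M\sqrt d)\big)$.*

**Proof of Theorem 7** Take $w=\min\{\gamma\lambda/2,\ \lambda_{\min}(\theta_{\min}-\kappa\lambda)/\sqrt d\}$. Then $2w\le\gamma\lambda$, and $\kappa(w+\lambda)\le\theta_{\min}$ because $\kappa\le\sqrt d/\lambda_{\min}$. By Lemma 11, it suffices to show that $\mathcal A\cap\mathcal E(w)\subset\mathcal S$.

Fix an admissible pair and a solution $\widehat\theta$ of (2). With $h=\widehat\theta-\theta^*$, the optimality condition is

$$\widehat\Sigma_{SS}h=W-\lambda z,\qquad \|z\|_\infty\le1,\qquad z_k\widehat\theta_k=|\widehat\theta_k|\quad(k\in S).\tag{5}$$

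Define $u$ by $u_N=h_N=\widehat\theta_N$ and $u_T=-\widehat\Sigma_{TT}^{-1}\widehat\Sigma_{TN}h_N$. Assumption 3 gives $\|u_T\|_1\le(1-\gamma)\|h_N\|_1$. Hence,

$$\|u\|_1\le(2-\gamma)\|h_N\|_1,\qquad u^\top z\ge\|h_N\|_1-\|u_T\|_1\ge\gamma\|h_N\|_1.$$

The vector $\widehat\Sigma_{SS}u$ vanishes on $T$, and $h-u$ vanishes on $N$. Therefore,

$$0\le u^\top\widehat\Sigma_{SS}u=u^\top\widehat\Sigma_{SS}h=u^\top W-\lambda u^\top z\le\big((2-\gamma)w-\gamma\lambda\big)\|h_N\|_1.\tag{6}$$

Since $(2-\gamma)w<\gamma\lambda$, this forces $h_N=0$. Now (5) gives $h_T=\widehat\Sigma_{TT}^{-1}(W_T-\lambda z_T)$, so $\|h_T\|_\infty\le\kappa(w+\lambda)\le\theta_{\min}$. By Assumption 6, the signs on $T$ are correct too.

For a single pair, only $\|W\|_\infty\le w$ is needed. By Lemma 12 below, applied to the standardized $X_k$ and $\delta$, this fails with probability at most $p\,\psi(w/M)\le p\,\psi(w/(2M\sqrt d))$. ∎

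## Appendix B. Proof for Theorem 8

**Proof** Let $t=\min\{\tau_{\min}/3,\lambda_{\min}\}$. By Lemma 11, it suffices to show that the algorithm succeeds on $\mathcal A\cap\mathcal R\cap\mathcal E(t/\sqrt d)$.

Suppose that the current set $U$ is ancestral, as it is initially, and let $j\in U$. Since $X_j-\delta$ is a combination of $X_T$, regressing $X_j$ or $\delta$ on $X_T$ leaves the same sample residual. By Pythagoras' theorem,

$$\widehat v(j,U)=\|\delta\|_n^2-W_T^\top\widehat\Sigma_{TT}^{-1}W_T.$$

By (4), the first term is within $t$ of $v$, and $\|W_T\|_2\le t$. The subtracted term thus lies between $0$ and $t^2/\lambda_{\min}\le t$. Hence, $v-2t\le\widehat v\le v+t$ at every node of $U$.

If $\ell\in U$ is not a sink, follow edges within $U$ from $\ell$ until reaching a sink $j$. Proposition 2 and Assumption 5 give

$$\widehat v(j,U)\ge\sigma_j^2-2t>v(\ell,U)+t\ge\widehat v(\ell,U).$$

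The algorithm therefore selects a sink. By Proposition 2, it assigns that sink the correct parents. The remaining set is again ancestral, so induction applies. The last node forms an ancestral set by itself and has no parents. ∎

## Appendix C. Proof for Proposition 2

**Proof** Since $U$ is ancestral, (1) places every $\epsilon_c$, $c\in U$, in the span of $X_U$. These $|U|$ errors are nonzero and orthogonal, so they form a basis of that span. In particular, the variables $X_U$ are linearly independent, $\theta^*$ is unique, and $v>0$.

For $k\in U$ we have $\mathbb E(\delta X_k)=v\,\mathbf 1\{k=j\}$. By (1), it follows that $\mathbb E(\delta\epsilon_c)=v(\mathbf 1\{c=j\}-\beta_{cj})$ for $c\in U$. Expanding $\delta$ in the orthogonal basis gives (3).

Rewritten in terms of $X$, the right side of (3) involves only $j$, its parents, its children and their parents. Hence, $T\subset\mathrm{Ne}(j)$. If $j$ is a sink, then $\delta=(v/\sigma_j^2)\epsilon_j$. Comparing coefficients of $X_j$ gives $v=\sigma_j^2$, so $\delta=\epsilon_j$ and $T=\mathrm{Pa}(j)$. ∎

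## Appendix D. Useful Lemmas and their Proofs

### D.1 A Standard Tail Bound

**Lemma 12** *If $Y$ and $Z$ are linear combinations of the errors, each with variance one, then $\Pr(|\langle Y,Z\rangle_n-\mathbb EYZ|>\eta)\le\psi(\eta)$ for all $\eta>0$.*

**Proof** In the sub-Gaussian case, multiplying moment generating functions shows that $Y$ and $Z$ are sub-Gaussian with parameter $s$. Bernstein's inequality for a product of two such variables bounds the probability by $2\exp(-c_0n\min\{\eta^2/s^4,\eta/s^2\})$, with $c_0>0$ absolute (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). This gives the claim.

In the bounded-moment case, we use the Marcinkiewicz–Zygmund inequality (Chow and Teicher, 1997, Section 10.3). Combined with Minkowski's inequality, it states that independent centered variables satisfy

$$\Big\|\sum_i\xi_i\Big\|_{L^q}^2\le B_q\sum_i\|\xi_i\|_{L^q}^2\qquad(q\ge2),\tag{7}$$

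where $B_q$ depends only on $q$. With $q=4m$, this gives $\|Y\|_{L^{4m}},\|Z\|_{L^{4m}}\le C$. Thus $\|YZ-\mathbb EYZ\|_{L^{2m}}\le C$ by Cauchy–Schwarz. Applying (7) to the $n$ samples with $q=2m$ gives $\|\langle Y,Z\rangle_n-\mathbb EYZ\|_{L^{2m}}\le C/\sqrt n$. Markov's inequality completes the proof. ∎

### D.2 Proof for Lemma 11

**Proof** Let $\eta=w/(2M\sqrt d)$. By Lemma 12, except with probability $2p^2\psi(\eta)$, the sample inner product of each pair

$$\big(X_k/\sqrt{\Sigma_{kk}},\ e_c\big),\qquad(e_k,\ e_c),\qquad k,c\in V,\tag{8}$$

is within $\eta$ of its mean. Suppose that this holds, and take any admissible pair. By (3), $\delta=\sum_ca_ce_c$ with at most $d+1$ nonzero terms. Since $\|a\|_2^2=v\le M$, we have $\|a\|_1^2\le2dM$. Bilinearity and $\mathbb E(\delta X_k)=0$ now give, for $k\in S$,

$$|W_k|\le\sqrt M\,\|a\|_1\eta\le w,\qquad\big|\|\delta\|_n^2-v\big|\le\|a\|_1^2\,\eta\le w\sqrt d.\qquad∎$$

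## Appendix E. Proof for Proposition 10

**Proof** With the $\lambda$ of Corollary 9, the values of $w$ used in Appendices A and B are at least $w_0=2M\rho/\sqrt d$. Hence, $\widehat G=G$ on $\mathcal A\cap\mathcal E(w_0)$, and it suffices to bound $\Pr(\mathcal E(w_0)^c)$.

*Sub-Gaussian errors.* By (3), the standardized residual $\delta/\sqrt v$ is determined by $j$ and $\mathrm{Ch}(j)\cap U$. There are thus at most $p2^d$ of them. Pair each with itself and with every standardized $X_k$, and apply Lemma 12 with $\eta=w_0/M$. This gives

$$\Pr(\mathcal E(w_0)^c)\le p(p+1)2^d\,\psi(2\rho/\sqrt d),$$

which is at most $\alpha$ at the stated sample size.

*Bounded-moment errors.* We sharpen the union bound over (8), with $\eta=\rho/d$. For a pair $(Y,e_c)$ in that list, write $Y=be_c+R$, where $R$ is a combination of the other errors. Then $|b|\le1$, $\mathbb ER^2\le1$, and

$$\langle Y,e_c\rangle_n-\mathbb EYe_c=b(\|e_c\|_n^2-1)+\langle R,e_c\rangle_n.$$

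Put $x=p(n\eta^2)^{-m}$. By Lemma 12, all $p$ quantities $|\|e_c\|_n^2-1|$ are at most $\eta/2$, except with probability $Cx$.

By independence and (7), $\|Re_c\|_{L^{4m}}=\|R\|_{L^{4m}}\|e_c\|_{L^{4m}}\le C$. Apply (7) to the samples with $q=4m$, followed by Markov's inequality. All $2p^2$ quantities $|\langle R,e_c\rangle_n|$ are then at most $\eta/2$, except with probability $Cp^2(n\eta^2)^{-2m}=Cx^2$.

The total $C(x+x^2)$ is at most $\alpha$ at the stated sample size. ∎

## Appendix F. Counterexamples

Below, the $\xi_k$ are independent uniform signs.

### F.1 The Range of $\lambda$ in Theorem 7 of PMPJ

Take Gaussian errors with variances $1,1,2/5$, and let $X_1=\epsilon_1$, $X_2=X_1+\epsilon_2$ and $X_3=\frac12X_1-\frac45X_2+\epsilon_3$. Then

$$\Sigma=\begin{pmatrix}1&1&-0.3\\1&2&-1.1\\-0.3&-1.1&1.13\end{pmatrix},\qquad\Sigma^{-1}=\begin{pmatrix}21/8&-2&-5/4\\-2&13/5&2\\-5/4&2&5/2\end{pmatrix}.$$

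The ordering is unique. Every population regression coefficient has magnitude at least $10/21$, so Assumption 3 is void and $\theta_{\min}=0.47$ is valid. All $2\times2$ principal submatrices of $\Sigma-\frac38I$ are positive definite. Hence, Assumption 4 holds with $\lambda_{\min}=3/8$, with probability tending to one. Assumption 5 holds because $1>1/2$ and $2/5>\max\{8/21,5/13\}$.

The value $\lambda=0.17<\theta_{\min}\lambda_{\min}$ lies in the printed range. If the lasso for node 3 has the correct signs $(1,-1)$, then (5) gives

$$\widehat\theta=\theta^*+\widehat\Sigma_{TT}^{-1}\big(W-\lambda(1,-1)^\top\big).$$

The first coordinate of the right side converges to $\frac12-3\lambda<0$. The probability of correct signs therefore tends to zero, whereas the printed bound tends to one.

### F.2 The Dependence on $p$ in Theorem 7 of PMPJ

Let $X_1=2\xi_1$, $X_2=X_1+4\xi_2$, and $X_k=\xi_k$ for $k\ge3$. Since $|X_1|,|X_2|\ge2$, all assumptions hold surely with $d=1$, $\gamma=1/2$, $\lambda_{\min}=4$, $\tau_{\min}=1$ and $\theta_{\min}=1/6$.

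Fix any $n$ and let $\lambda=1/2$. As $p\to\infty$, with probability tending to one, some other data column equals the third. Then $\widehat\Sigma_{3k}=1>\lambda$ for some $k\ne3$, so $\theta^*=0$ does not solve (2) for the pair $(3,V)$. Thus, no failure bound can tend to zero in $n$ uniformly in $p$.

### F.3 Conditional Variances Must Be Linear

Let $X_1=2\xi_1$ and $X_2=X_1/4+\xi_2$. Then $X_2$ determines $X_1$, so $\mathrm{Var}(X_1\mid X_2)=0<\sigma_2^2$. The gap condition therefore holds for literal conditional variances. However, $v(1,V)=16/5>\Sigma_{22}=5/4$. For any $\lambda$, the algorithm places node 1 last with probability tending to one.

### F.4 One Ordering among Several Is Not Enough

Take Gaussian errors with variances $1,1,2/3$, and let $X_1=\epsilon_1$, $X_2=X_1/2+\epsilon_2$ and $X_3=X_1/2+\epsilon_3$. The gap condition holds along $(1,2,3)$, because $v(1,\{1,2\})=4/5<1$ and $v(1,V)=8/13<2/3$.

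The other assumptions hold for all admissible pairs, with suitable constants and probability tending to one. For a small fixed $\lambda$, Theorem 7 thus gives correct supports. With probability tending to one, the algorithm first deletes node 2. It then wrongly deletes node 1, because $v(1,\{1,3\})=8/11>2/3$.
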